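# Imagining a Shared Coin: Worst-Case Latent-Size Bounds for Multi-Agent World Models with Deterministic Joint Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

A world model is useful for policy learning when imagined returns agree with real ones. In MA-JEPA, imagination passes through a deterministic joint predictor, after which each agent samples its latent independently. The model therefore has no fresh randomness for an event that several agents observe together. We determine how accurate this design can be under the best choice of parameters.

We consider whole-episode imagination in finite Dec-POMDPs with $N\ge2$ agents, each with $A\ge2$ actions and $M\ge A^{N-1}$ observations. Real and imagined returns lie in $[0,1]$, and the representation must admit a near-optimal policy. The goal is to evaluate, within $\varepsilon<1/16$, every time- and agent-dependent policy that reads its local state and its last $w$ latents. For every horizon $T\ge\max\{w,2\}$,

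$$
w\log_2A+\frac{2}{N-1}\log_2\frac1\varepsilon
$$

bits per latent are necessary and sufficient in the worst case, up to an additive $O(\log M)$. The upper bound is an existence result in which the predictor reuses the agents' sampling noise. Fitting the predictor by per-agent regression with a unique optimum instead leaves constant error on a two-step game, at every latent size.

## 1 Introduction

Model-based reinforcement learning improves a policy using returns generated by a learned model. Policy optimization moves through many policies, so the model should be accurate for all of them. Before asking whether training finds such a model, one can ask whether the architecture contains one.

MA-JEPA (Kaplowitz, Obahor, and Schroeder de Witt, 2026) raises a specific form of this question. Its joint predictor maps all local states and actions to one predicted embedding per agent. Each agent feeds its embedding to the posterior that it also uses during execution. The authors prove consistency for empirical successor distributions and for unrestricted autoregressive models of the joint successor. Their imagination procedure is more restricted, because the next latents are independent given the past. We ask how much of such a guarantee this procedure can retain.

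For example, let two agents observe the same fair coin. Two independent fair samples disagree half of the time, while a fixed prediction removes the chance event. There is a third option. Each agent can include a random bit in its previous latent, and the predictor can set the coin to the XOR of those bits. The coin is now fair and shared. However, agents that play their bits as actions will jointly call the coin before it is tossed. Longer random strings and a better combining function prevent this. Agents with memory can still exchange the strings afterwards and check whether the coin was computed from them.

In this paper, we show that these effects determine the required latent size. Our contributions are:

1. **Lower bounds for all parameters.** Suppose each latent takes $K$ values, imagined returns lie in $[0,1]$, and the representation admits a near-optimal policy. On a fixed two-step game, some policy is misvalued by $\Omega(K^{-(N-1)/2})$ for fixed $N$. On a second game, with $M=A^{N-1}$ and $w\ge N+3$, the error is at least $1/16$ whenever $K\le A^{w-N-2}$. No observation decoder is assumed.

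2. **A matching construction.** For fixed $N$, $A$, and $M$, every finite Dec-POMDP has a model with error $O((A^w/K)^{(N-1)/2})$ for $K\ge M$, uniformly in the horizon. The predictor is a table of unrestricted size.

3. **A separation from embedding regression.** If each prediction uniquely minimizes a per-agent prediction risk, the error on the two-step game is at least $1/22$ for every $K$, under the assumptions of item 1.

## 2 Preliminaries

### 2.1 Model-Based Multi-Agent Reinforcement Learning

An *environment* is a finite decentralized partially observable Markov decision process (Dec-POMDP) with $N\ge2$ agents and horizon $T$. Each agent has action set $\mathbb Z_A$, where $A\ge2$, and at most $M\ge2$ observations. At step $t$, agent $i$ observes $o_t^i$ and chooses $a_t^i$. The total return $R$ lies in $[0,1]$, and $V^*$ is the optimal decentralized value.

A symbol without an agent index denotes the joint quantity. We write $\tau_t=(o_{1:t},a_{1:t-1})$ for the joint history. The environment determines a kernel $P(o_{t+1}\mid\tau_t,a_t)$ and a conditional expected return $r(\tau_T,a_T)\in[0,1]$. Neither depends on the policy. On impossible histories we define both arbitrarily.

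### 2.2 Joint Imagination with Local Posteriors

We keep the information flow of MA-JEPA and replace its networks by arbitrary maps, which may depend on the agent and the step. In a *model with $K$ latent values*, agent $i$ computes

$$
h_t^i=H_t^i(z_{<t}^i,a_{<t}^i),\qquad
z_t^i\sim q_t^i(\cdot\mid h_t^i,e_t^i),\qquad z_t^i\in[K].
$$

The agents sample independently. The local state is $s_t^i=(h_t^i,z_t^i)$. In a real episode, $e_t^i=E_t^i(o_t^i)$. An imagined episode starts from a real initial observation and then uses

$$
e_{t+1}^{1:N}=J_t(z_{\le t},a_{\le t}),
$$

where $J_t$ is deterministic. Its return is an arbitrary function $\widehat R(z_{\le T},a_{\le T})\in[0,1]$. Embeddings and history states may have any dimension. Hats denote imagined quantities.

The class $\Pi_w$ consists of all policies of the form

$$
a_t^i\sim\pi_t^i(\cdot\mid h_t^i,z_{t-w+1:t}^i),
$$

with the window truncated at step 1. Thus $w=1$ gives the input of the MA-JEPA actor, together with the step and agent index. Larger $w$ describes actors with memory of their own. Such a policy can be run in either kind of episode, giving values $V(\pi)$ and $\widehat V(\pi)$. Define

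$$
\operatorname{err}_w=\max_{\pi\in\Pi_w}\bigl|\widehat V(\pi)-V(\pi)\bigr|.
$$

We call a model *adequate* if $\max_{\pi\in\Pi_w}V(\pi)\ge V^*-1/100$.

Three restrictions in this setting are needed for any lower bound.

- **Adequacy.** With $K=1$, all policies are open-loop, and $\widehat R$ can report the true value of each action sequence.
- **Bounded returns.** With unbounded $\widehat R$, agents can sample observations uniformly and $\widehat R$ can apply the likelihood ratio. This is exact with $K=M$.
- **A deterministic predictor.** A predictor with its own random input can sample the true kernel. This is also exact with $K=M$.

## 3 Related Work

### 3.1 World Models and Value Equivalence

The condition $\operatorname{err}_w=0$ is an initial-state version of proper value equivalence (Grimm et al., 2021). Bhamidipaty et al. (2026) show that imperfect models misrank policies in sufficiently rich classes. Voelcker et al. (2025) show, under continuity assumptions, that a deterministic latent model can reproduce the expectation of a given value function. Here one model must serve a whole policy class.

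PEGASUS (Ng and Jordan, 2000) makes a simulator deterministic by drawing its random numbers in advance. Those numbers are hidden from the policy. In our setting, every random number available to the predictor is also shown to some actor. Holeček and Lisý (2026) discuss the limits of decentralized world models that do not see the joint action. Our predictor sees all actions and all latents.

### 3.2 Randomness Extraction and Communication

The XOR example is a jointly controlled lottery (Aumann and Maschler, 1995). Chor and Goldreich (1988) studied extraction from independent sources and connected it to communication complexity. Chattopadhyay and Goodman (2025) give recent extractors that withstand multiparty leakage. Repeated generation under continuing leakage is the subject of Dziembowski and Pietrzak (2008), in a computational setting. Our construction borrows random functions, protocol counting, and hybrid arguments from this literature.

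The exponent $(N-1)/2$ comes from the classical theory of multilinear forms (Littlewood, 1930; Bohnenblust and Hille, 1931). Lemma 5 below is a blockwise form of that standard argument. Biasing a coin by withdrawing from a protocol goes back to Cleve (1986).

Our lower bound faces a further difficulty. The model chooses what the agents perceive, may corrupt their messages in imagination, and assigns its own rewards. Our upper bound must also keep the total error independent of the number of transitions. We know of no earlier bound relating the latent size of such a model to actor memory.

## 4 Theoretical Results

**Limits of the architecture.** The two environments below are defined in Section 6. Neither depends on $K$ or on the model.

**Theorem 1 (Lower bounds).**

(a) *For every $w\ge1$ and $T\ge2$, every adequate model of the coin game satisfies*

$$
\operatorname{err}_w\ge\frac{1}{36\cdot4^N}\,(3K)^{-(N-1)/2}.
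$$

(b) *Let $M\ge A^{N-1}$ and $T\ge w\ge N+3$. Every adequate model of the relay game satisfies*

$$
\operatorname{err}_w\ge\frac1{16}\left(3\left\lceil\frac{K}{A^{w-N-2}}\right\rceil-2\right)^{-(N-1)/2}.
$$

Part (a) shows that no finite latent size makes the architecture exact, even for $w=1$ and with unlimited data. Both parts use determinism only at the first imagined transition.

**Attainable accuracy.** The dependence on $K$ and $w$ in Theorem 1 is optimal.

**Theorem 2 (Horizon-free construction).** *For every environment, every $w\ge1$, and every $K\ge M$, there is a model with $\max_{\pi\in\Pi_w}V(\pi)=V^*$ and*

$$
\operatorname{err}_w\le\left(\frac{96\,M^7A^{w+7}}{K}\right)^{(N-1)/2}.
$$

*Its predictor reads only the current local states and joint action, and outputs only encodings of observations.*

A policy that maximizes imagined return in this model is within $2\operatorname{err}_w$ of $V^*$.

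**Corollary 3 (Required latent size).** *Let $M\ge A^{N-1}$, $T\ge\max\{w,2\}$, and $0<\varepsilon<1/16$. Let $K^*$ be the least $K$ for which every environment with these parameters has an adequate model with $\operatorname{err}_w\le\varepsilon$. Then*

$$
\left|\log_2K^*-w\log_2A-\frac2{N-1}\log_2\frac1\varepsilon\right|\le14\log_2M+22.
$$

Each remembered step therefore costs $\log_2A$ bits of latent size, the amount an agent can disclose in one action. This coefficient does not depend on $N$. The coefficient of $\log_2(1/\varepsilon)$ decreases as agents are added.

**Limits of embedding regression.** Theorem 2 uses a predictor whose output varies with noise that carries no information about the real next observation. Regression removes this dependence.

**Theorem 4 (Constant error under regression).** *Consider an adequate model of the coin game. Suppose that, for each agent $i$ and each $z_1$ of positive probability, the prediction $J_1^i(z_1,0)$ is the unique minimizer over $e$ of*

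$$
\mathbb E\bigl[L^i(e,h_2^i,o_2^i)\mid z_1,\ a_1=0\bigr]
$$

*for some loss $L^i$. Then $\operatorname{err}_w\ge1/22$ for all $K$ and $w$.*

Squared error to a fixed target embedding always has a unique minimizer. The one-step embedding, interface, and alignment losses of MA-JEPA also have the displayed form. The theorem applies to their weighted sum whenever its minimizer is unique.

## 5 Method

We now describe the model of Theorem 2.

### 5.1 Local World Model

Let $k=\lfloor K/M\rfloor$ and take an injective encoder. The posterior recovers the observation from its embedding and appends uniform noise:

$$
z_t^i=(o_t^i,\xi_t^i),\qquad \xi_t^i\sim\operatorname{Unif}[k].
$$

Let $W_t=\{s\in\mathbb N:t/2<s\le t\}$, so that $|W_t|=\lceil t/2\rceil$. The history state $h_t^i$ keeps all of the agent's past observations and actions. It keeps $\xi_s^i$ only for $s\in W_t\setminus\{t\}$. The current local states thus determine $\tau_t$ and the *seed* $v=(\xi_s^i)_{s\in W_t,\ i\le N}$.

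### 5.2 Joint Prediction of Multi-Agent Dynamics

For each step $t$, each $x=(\tau_t,a_t)$, and each seed $v$, independently draw a table entry

$$
F_t(x,v)\sim P(\cdot\mid x).
$$

The tables are drawn once and then frozen. The predictor returns the encodings of the joint observation $F_t(x,v)$, and the imagined return is $r(\tau_T,a_T)$.

The window $W_t$ serves two purposes. Forgetting old noise limits how long agents can communicate about a given seed. Lengthening the seed makes the errors of successive transitions decay geometrically.

## 6 Environments

Both games have $V^*=1$. Unspecified observations equal a fixed null symbol, and actions with no stated role have no effect. Agents $1$ and $N$ are the *reporters*.

### 6.1 Coin Game

At step 1, any agent can veto the episode by playing a nonzero action. At step 2, the reporters observe the same fair coin $y\in\{0,1\}$. The return is 1 if nobody vetoed and $a_2^1=a_2^N=y$. Otherwise it is 0.

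### 6.2 Relay Game

Let $n=w-N-2\ge1$. Agents $1,\dots,N-1$ are *senders*, and agent $N$ is the *receiver*. A hidden link works throughout the episode with probability $3/4$ and is broken otherwise.

1. At step 2, the reporters observe an independent fair coin $y$ and must both play it.
2. At step $j+3$, for $j=1,\dots,n$, the receiver observes $x_j\in\mathbb Z_A^{N-1}$. If the link works, $x_j$ lists the senders' actions at step $j+2$. If it is broken, the $x_j$ are independent and uniform.
3. At steps $n+3,\dots,n+N+1$, the receiver must play the $N-1$ coordinates of the checksum $\sum_jx_j$.
4. At step $w$, the number of agents playing a nonzero action must be even.

The return is 1 if all requirements are met and 0 otherwise. All observations can be coded in $\mathbb Z_A^{N-1}$.

The checksum forces an adequate representation to retain the messages. The last step lets value differences measure correlations among the agents' histories.

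## 7 Conclusion and Future Work

We determined, up to $O(\log M)$ bits, the worst-case latent size needed for uniform policy evaluation with a deterministic joint predictor, in the range of Corollary 3. Reusing sampling noise attains this size without dependence on the horizon. Giving the joint predictor a random input hidden from the actors removes the representational obstruction altogether.

For scale, 32 categorical variables with 64 classes give $K=2^{192}$. With $N=2$, $A=10$, and $w=64$, we have $K<A^{60}$, so Theorem 1(b) gives error at least $1/16$. For $w=1$, the bound in Theorem 1(a) is negligible at this size, and Theorem 4 is the relevant obstacle.

Our lower bounds concern policy evaluation from the start of an episode. They do not bound the regret of a particular learning algorithm or its performance on a benchmark. Open problems include attaining the optimal rate with a small predictor, and finding the sharp rate when $M<A^{N-1}$ or when rollouts begin late in an episode.

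## A Proofs of Theoretical Results

Each decision rule is used once per episode. Sampling its outputs in advance expresses any policy in $\Pi_w$ as a mixture of deterministic policies, with the same weights in real and imagined episodes. The maxima defining adequacy and $\operatorname{err}_w$ are therefore attained by deterministic policies.

In the lower bounds, write $\delta=\operatorname{err}_w$ and $u=z_1$. The law $p$ of $u$ is the same in real and imagined episodes. All policies we compare play 0 after the game ends. We may thus replace $\widehat R$ by its conditional expectation at the end of the game, which still lies in $[0,1]$.

### A.1 Two Lemmas

**Lemma 5 (Signs on blocks).** *Let $\mu$ be a map on $[K]$ whose fibers have size at most $\ell$, applied coordinatewise to tuples. Let $\mathcal C$ be finite and $D:[K]^{N-1}\times\mathcal C\to\mathbb R$. There are $\{\pm1\}$-valued functions $\sigma_1,\dots,\sigma_N$ such that*

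$$
\sum_{v,c}D(v,c)\,\sigma_N(c,\mu(v))\prod_{i<N}\sigma_i(v^i)\ \ge\ (3\ell-2)^{-(N-1)/2}\,\|D\|_1 .
$$

*Proof.* Draw all values $\sigma_i(j)$, $i<N$, independently and uniformly. Set

$$
X_{c,m}=\sum_{v:\,\mu(v)=m}D(v,c)\prod_{i<N}\sigma_i(v^i),\qquad\kappa=3-2/\ell.
$$

For at most $\ell$ real numbers $\alpha_j$ and independent uniform signs $\epsilon_j$,

$$
\mathbb E\Bigl(\sum_j\epsilon_j\alpha_j\Bigr)^4=3\Bigl(\sum_j\alpha_j^2\Bigr)^2-2\sum_j\alpha_j^4\le\kappa\Bigl(\sum_j\alpha_j^2\Bigr)^2.
$$

Write $X_{c,m}=\sum_j\sigma_1(j)Y_j$, where the $Y_j$ involve only the other sign families. The last display and the triangle inequality in $L_2$ give $\|X_{c,m}\|_4^4\le\kappa(\sum_j\|Y_j\|_4^2)^2$. Induction on the number of families yields $\|X_{c,m}\|_4^4\le\kappa^{N-1}\|X_{c,m}\|_2^4$.

Hölder's inequality gives $\|X\|_1\|X\|_4^2\ge\|X\|_2^3$. Since $X_{c,m}$ has at most $\ell^{N-1}$ terms, Cauchy–Schwarz then gives

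$$
\mathbb E|X_{c,m}|\ge\kappa^{-(N-1)/2}\|X_{c,m}\|_2\ge(\kappa\ell)^{-(N-1)/2}\sum_{v:\,\mu(v)=m}|D(v,c)|.
$$

Fix signs for which $\sum_{c,m}|X_{c,m}|$ is at least its mean, and let $\sigma_N(c,m)$ be the sign of $X_{c,m}$. ∎

**Lemma 6 (Checksums).** *For a random element $X$ of a finite abelian group, let $\theta(X)=\max_x\Pr(X=x)$. If $X_1,\dots,X_n$ are independent, then*

$$
\prod_j\theta(X_j)\ge2\,\theta\Bigl(\sum_jX_j\Bigr)-1.
$$

*Proof.* Put $b(X)=\max\{2\theta(X)-1,0\}$, so $b(X)\le\theta(X)$. It suffices to show $b(X+Y)\le b(X)b(Y)$ for independent $X,Y$.

Since $\theta(X+Y)\le\min\{\theta(X),\theta(Y)\}$, this holds if either maximum is at most $1/2$. Otherwise, sorting both probability vectors and applying the rearrangement inequality gives

$$
\theta(X+Y)\le\theta(X)\theta(Y)+(1-\theta(X))(1-\theta(Y))=\tfrac12\bigl(1+b(X)b(Y)\bigr).\qquad∎
$$

### A.2 Proof of Theorem 1(a)

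Fix a deterministic policy with real value at least $0.99$. We may assume that it never vetoes, that its reports $g^1,g^N$ lie in $\{0,1\}$, and that all other actions are 0. These changes cannot lower its real value. Let $\eta(u)$ be its real failure probability given $u$, so $\mathbb E\,\eta(u)\le0.01$.

*Five policies.* For maps $\alpha,\beta:\{0,1\}\to\{0,1\}$, let $\pi_{\alpha,\beta}$ report $\alpha(g^1)$ and $\beta(g^N)$. Denote its real and imagined values given $u$ by $Q_{\alpha,\beta}(u)$ and $\widehat Q_{\alpha,\beta}(u)$. Identify $c\in\{0,1\}$ with the constant map, write $\neg$ for negation, and define

$$
B_c=Q_{\mathrm{id},\mathrm{id}}-Q_{c,\mathrm{id}}-Q_{\mathrm{id},c}+Q_{c,c}-Q_{\neg,\neg}.
$$

Define $\widehat B_c$ in the same way.

Condition on everything before the reports, and let $f(a,a')\in[0,1]$ be the return as a function of the two reports. If $g^1=g^N=1-c$, the five terms sum to

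$$
f(1-c,1-c)-f(c,1-c)-f(1-c,c)\le1.
$$

Otherwise the first four terms cancel, and the sum is $-f(\neg g^1,\neg g^N)\in[-1,0]$. Hence

$$
\widehat B_c(u)\le\widehat{\Pr}(g^1=g^N=1-c\mid u).\tag{1}
$$

Given $u$, the predicted embeddings are constants, so $g^1$ and $g^N$ are independent in imagination. The product of the right sides of (1) over $c=0,1$ is then at most $1/16$. Thus $\min_c\widehat B_c(u)\le1/4$.

In a real episode, $f(a,a')=\mathbf 1\{a=a'=y\}$. When $g^1=g^N=y$, the five terms sum to $\mathbf 1\{y=1-c\}$. Otherwise they sum to at least $-1$. Since $y$ is independent of $u$,

$$
B_c(u)\ge\tfrac12-2\eta(u)\qquad(c=0,1).\tag{2}
$$

Eight policies occur in $B_0$ and $B_1$. For each $u$, their errors $|Q(u)-\widehat Q(u)|$ sum to at least $1/4-2\eta(u)$. Averaging over $u$ shows that one of them, say $\pi$, satisfies

$$
\|D\|_1\ge\frac{0.23}{8}>\frac1{36},\qquad D(u)=p(u)\bigl(Q_\pi(u)-\widehat Q_\pi(u)\bigr).
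$$

*Vetoes.* For sets $S_1,\dots,S_N\subseteq[K]$, change the first step of $\pi$ so that agent $i$ plays 1 exactly when $u^i\notin S_i$. With $S=\prod_iS_i$, the real value is $\sum_{u\in S}p(u)Q_\pi(u)$. The imagined value is $\sum_{u\in S}p(u)\widehat Q_\pi(u)$ plus one contribution for each nonempty set $I$ of vetoing agents.

Since $\widehat R\ge0$, the contribution of $I$ lies between 0 and the imagined value of the policy in which exactly the agents in $I$ always veto. That policy has real value 0, so the contribution is at most $\delta$. Therefore

$$
\Bigl|\sum_{u\in S}D(u)\Bigr|\le2^N\delta.
$$

A product of $N$ sign functions is a signed sum of $2^N$ indicators of product sets. Its inner product with $D$ is therefore at most $4^N\delta$. Lemma 5 with constant $\mu$ and $\ell=K$ gives $4^N\delta\ge(3K)^{-(N-1)/2}/36$. ∎

### A.3 Proof of Theorem 1(b)

During the first $w$ steps, each actor sees its entire latent history. A deterministic policy on these steps is therefore an arbitrary collection of functions of local latent histories. Fix such a policy $\pi^*$ with real value at least $0.99$.

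*The representation retains the messages.* Run $\pi^*$ in the real environment and condition on a broken link. The probability that a report or the checksum is wrong is at most $0.04$.

Let $Z=z^N_{1:w-1}$. The receiver's observations are independent across steps, and $h_t^N$ is a function of $z_{<t}^N$. The joint law of these observations and $Z$ is thus

$$
\prod_{t<w}\Pr(o_t^N)\;q_t^N\bigl(z_t^N\mid h_t^N,E_t^N(o_t^N)\bigr).
$$

For fixed $Z$, this factors over the observations. Hence $x_1,\dots,x_n$ are independent given $Z$.

Let $\tilde x(Z)$ list their most likely values. The announced checksum is a function of $Z$, so Lemma 6 gives

$$
\Pr(\tilde x(Z)=x\mid Z)\ge2\Pr(\text{checksum correct}\mid Z)-1.
$$

Thus $\Pr(\tilde x(Z)\ne x)\le0.08$. Call an episode *bad* if a report is wrong, the checksum is wrong, or $\tilde x(Z)\ne x$. Under $\pi^*$ with a broken link, this has probability at most $0.12$.

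*Sending the first latents.* Let $\ell=\lceil K/A^n\rceil$, and choose $\mu:[K]\to\mathbb Z_A^n$ with fibers of size at most $\ell$. Write $\mu(u)=(\mu(u^1),\dots,\mu(u^{N-1}))$. For pads $\zeta^1,\dots,\zeta^{N-1}\in\mathbb Z_A^n$, define the following play before step $w$.

- The receiver follows $\pi^*$.
- Sender $i$ follows $\pi^*$ at steps 1 and 2, plays the string $\mu(u^i)+\zeta^i$ at steps $3,\dots,n+2$, and then plays 0.

The receiver estimates $\mu(u^i)$ by $m^i=(\tilde x_1^i,\dots,\tilde x_n^i)-\zeta^i$. From now on, $\mathbb E$ and $\widehat{\mathbb E}$ refer to this play and include an average over independent uniform pads.

If the link works, the pads make $x$ uniform and independent of everything at steps 1 and 2. The tuple $(u,y,a_2^1,x,Z)$ then has the same law as under $\pi^*$ with a broken link. Consequently,

$$
\Pr(\text{link works and episode is bad})\le\tfrac34\cdot0.12=0.09.\tag{3}
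$$

*Product tests.* Represent the final actions 0 and 1 by signs $b^i=1$ and $b^i=-1$. Let $\rho$ indicate that the reports and checksum are correct. The real return is $\rho\,(1+\prod_ib^i)/2$. For an imagined history $\mathcal H$ preceding the final action, put

$$
\widehat\rho=2^{1-N}\sum_{b\in\{\pm1\}^N}\widehat R(\mathcal H,b)\prod_ib^i\in[-1,1].
$$

Let $f_i\in[-1,1]$ be a function of agent $i$'s latent history and the pads. For $\beta\in\{\pm1\}^N$, let $\pi_\beta$ draw $b^i$ with mean $\beta_if_i$. For fixed pads, this policy lies in $\Pi_w$. For uniform $\beta$,

$$
\mathbb E_\beta\prod_i\beta_i\,\frac{1+b^i\beta_if_i}{2}=2^{-N}\prod_ib^if_i.
$$

Averaging $2V(\pi_\beta)\prod_i\beta_i$ over $\beta$ and the pads therefore gives $\mathbb E[\rho\prod_if_i]$. The same calculation applies in imagination, so

$$
\Bigl|\mathbb E\Bigl[\rho\prod_if_i\Bigr]-\widehat{\mathbb E}\Bigl[\widehat\rho\prod_if_i\Bigr]\Bigr|\le2\delta.\tag{4}
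$$

*A large discrepancy.* For $u\in[K]^N$ and $c\in\{0,1\}$, define

$$
\mathcal G_{u,c}=\{z_1=u,\ a_2^1=a_2^N=c,\ m=\mu(u)\},
$$

$$
D(u,c)=\mathbb E[\rho\,\mathbf 1_{\mathcal G_{u,c}}]-\widehat{\mathbb E}[\widehat\rho\,\mathbf 1_{\mathcal G_{u,c}}].
$$

The real event that $z_1=u$, $y=c$, and the link works has probability $\frac38p(u)$. Unless the episode is bad, this event implies $\mathcal G_{u,c}$ and $\rho=1$. Also, $\rho\ge0$ always.

The imagined term is at most $p(u)\gamma_c(u)$, where $\gamma_c(u)=\widehat{\Pr}(a_2^1=a_2^N=c\mid u)$. Together with (3), this gives

$$
\|D\|_1\ge\sum_up(u)\sum_{c=0}^1\bigl(\tfrac38-\gamma_c(u)\bigr)_+-0.09.
$$

The imagined reports are independent given $u$, so Cauchy–Schwarz gives $\sqrt{\gamma_0}+\sqrt{\gamma_1}\le1$. Suppose by symmetry that $\gamma_0\ge\gamma_1$.

- If $\gamma_0\ge3/8$, then $\gamma_1\le(1-\sqrt{3/8})^2<0.151$.
- If $1/4\le\gamma_0<3/8$, then $\gamma_0+\gamma_1\le\gamma_0+(1-\sqrt{\gamma_0})^2<0.526$, because the middle expression increases on this range.
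- If $\gamma_0<1/4$, then $\gamma_0+\gamma_1<1/2$.

In each case, the inner sum is at least $0.224$. Hence $\|D\|_1\ge0.134>1/8$.

*Detecting the discrepancy.* Apply Lemma 5 to $D$, with $(u^N,c)$ as its last argument. Extend $\sigma_N$ by 0 to reports outside $\{0,1\}$. Draw independent uniformly random sign functions $\chi_0$ on $\mathbb Z_A$ and $\chi_1,\dots,\chi_{N-1}$ on $\mathbb Z_A^n$. Set

$$
\begin{aligned}
f_1&=\sigma_1(u^1)\,\chi_1(\mu(u^1))\,\chi_0(a_2^1),\\
f_i&=\sigma_i(u^i)\,\chi_i(\mu(u^i))\qquad(1<i<N),\\
f_N&=\sigma_N\bigl((u^N,a_2^N),m\bigr)\,\chi_0(a_2^N)\prod_{i<N}\chi_i(m^i).
\end{aligned}
$$

Each $f_i$ is computable by agent $i$. Since $\mathbb E_\chi[\chi(s)\chi(s')]=\mathbf 1\{s=s'\}$, averaging over the $\chi_i$ removes every episode with unequal reports or with $m\ne\mu(u)$. This holds in imagination too, however the model treats the messages. Averaging (4) therefore gives

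$$
2\delta\ge\sum_{u,c}D(u,c)\,\sigma_N\bigl((u^N,c),\mu(u)\bigr)\prod_{i<N}\sigma_i(u^i)\ge\tfrac18(3\ell-2)^{-(N-1)/2}.\qquad∎
$$

### A.4 Proof of Theorem 2

Use the model of Section 5. Each local state contains the agent's observation–action history, so the best policy in $\Pi_w$ has real value $V^*$.

If the claimed error bound is at least 1, there is nothing more to prove. Since $k\ge K/(2M)$, we may assume

$$
k\ge48M^6A^{w+7}.\tag{5}
$$

*Changing one transition.* Let $V_t(\pi)$ be the expected return when the first $t$ transitions use the tables and all later transitions use the true kernel. Then $V_0=V$ and $V_{T-1}=\widehat V$.

Fix $t$ and put $\ell=\lceil t/2\rceil$. Let $\omega$ contain all latent noise outside $W_t$, together with independent uniform variables that drive the true transitions after transition $t$. Fix $\omega$, the tables $F_{<t}$, and a deterministic policy.

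The history through $a_t$ is now a function $x(v)$ of the seed $v\in[k]^{N\ell}$. The return is a function $G(v,o)\in[0,1]$ of the seed and the next joint observation $o=o_{t+1}$. Neither function depends on $F_t$. We have $V_t-V_{t-1}=\mathbb E_\omega\Delta$, where

$$
\Delta=k^{-N\ell}\sum_v\Bigl[G\bigl(v,F_t(x(v),v)\bigr)-\sum_oP(o\mid x(v))\,G(v,o)\Bigr].\tag{6}
$$

Distinct seeds use distinct table entries. Over the draw of $F_t$, the summands are independent and centered, and each lies in an interval of length 1. Hoeffding's lemma (1963) gives

$$
\mathbb E\,e^{\lambda\Delta}\le\exp\bigl(\lambda^2/(8k^{N\ell})\bigr)\qquad(\lambda\in\mathbb R).
$$

For any family of $C$ pairs $(x,G)$ chosen independently of $F_t$, summing these bounds and optimizing $\lambda$ gives

$$
\mathbb E_{F_t}\max|\Delta|\le\sqrt{\frac{\ln(2C)}{2k^{N\ell}}}.\tag{7}
$$

*Counting behaviors.* Let $d=\min\{\max(t,w)-1,\ T-t\}$. After step $t+d$, no actor input contains noise from $W_t$. Indeed, any later step $t'\le T$ satisfies both $t'\ge2t$ and $t'\ge t+w$. We also have $d\le w+2\ell$, so (5) implies $A^d\le k^\ell$.

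There are at most $X=(MA)^{Nt}M^N$ values of $(\tau_t,a_t,o)$. Write $v^i$ for agent $i$'s part of the seed, and set $Y=Xk^\ell A^{(N-1)d}$. With $\omega$ and $F_{<t}$ fixed, the functions $x$ and $G$ are determined by the following data.

1. **Actions through step $t$.** At step $s\le t$, agent $i$'s action is a function of its local history and $v^i$. This requires at most $\sum_{s\le t}M^sA^{s-1}k^\ell\le Y$ entries per agent.

2. **Actions at steps $t+1,\dots,t+d$.** At step $t+j$, agent $i$'s action is a function of $(\tau_t,a_t,o)$, $v^i$, and the *other* agents' actions at steps $t+1,\dots,t+j-1$. By induction on $j$, these determine its own earlier actions. Together with $\omega$, they then determine all observations through step $t+j$, and hence its input. This requires at most $Xk^\ell\sum_{j=1}^dA^{(N-1)(j-1)}\le Y$ entries per agent.

3. **The return.** Later decisions do not read the seed. The return is therefore a function $\phi(\tau_t,a_t,o,a_{t+1:t+d})\in[0,1]$. This requires at most $XA^{Nd}\le Y$ entries.

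For fixed data in items 1 and 2, expression (6) is linear in $\phi$. Its largest absolute value over all $\phi$ is attained at a $\{0,1\}$-valued function. We may thus apply (7) with $C\le A^{2NY}2^Y$, for which $\ln(2C)\le3NY\ln A$. Moving the maximum over policies inside $\mathbb E_\omega$ gives

$$
\mathbb E_F\max_\pi|V_t-V_{t-1}|\le\left[\tfrac32N\ln A\cdot(MA)^{Nt}M^N\Bigl(\frac{A^d}{k^\ell}\Bigr)^{N-1}\right]^{1/2}.
$$

*Summing over transitions.* Use $t\le2\ell$, $d\le w+2\ell$, $N\le2(N-1)$, and $\frac32N\ln A\le(3A)^{N-1}$. The last bound is at most

$$
(3M^2A^{w+1})^{(N-1)/2}\,\vartheta^{\ell},\qquad\vartheta=\Bigl(\frac{M^4A^6}{k}\Bigr)^{(N-1)/2}.
$$

By (5), $\vartheta\le1/2$. Each value of $\ell$ occurs for at most two values of $t$, so

$$
\sum_t\vartheta^{\lceil t/2\rceil}\le4\vartheta\le16^{(N-1)/2}\vartheta.
$$

Therefore

$$
\mathbb E_F\operatorname{err}_w\le\Bigl(\frac{48M^6A^{w+7}}{k}\Bigr)^{(N-1)/2}\le\Bigl(\frac{96M^7A^{w+7}}{K}\Bigr)^{(N-1)/2}.
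$$

Some choice of tables has error at most this expectation. ∎

### A.5 Proof of Corollary 3

Write $\Lambda=\frac2{N-1}\log_2\frac1\varepsilon$. Theorem 2 and $A\le M$ give

$$
K^*\le\lceil96M^7A^{w+7}2^\Lambda\rceil\le128M^{14}A^w2^\Lambda.
$$

For the lower bound, note that $(N+2)\log_2A\le4\log_2M$.

If $w\le N+2$, Theorem 1(a) and $36\cdot4^N\le2^{10(N-1)}$ give

$$
\log_2K^*\ge\Lambda-22\ge w\log_2A+\Lambda-4\log_2M-22.
$$

If $w\ge N+3$, put $n=w-N-2$. Since $\varepsilon<1/16$, Theorem 1(b) forces $K^*>A^n$. Then $3\lceil K^*/A^n\rceil-2\le6K^*/A^n$, and the same theorem gives $K^*\ge\frac16A^n(16\varepsilon)^{-2/(N-1)}$. Hence

$$
\log_2K^*\ge w\log_2A+\Lambda-4\log_2M-11.\qquad∎
$$

### A.6 Proof of Theorem 4

Given $u$ and $a_1=0$, the state $h_2^i$ is a function of $u^i$, and the law of $o_2^i$ does not depend on $u$. The conditional risk therefore depends on $u$ only through $u^i$. So does its unique minimizer.

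The initial observation is constant, so the $u^i$ are independent. It follows that the pairs $(u^i,z_2^i)$ are independent across agents in imagination. In the notation of Section A.2, $g^1$ and $g^N$ are now independent without conditioning on $u$.

Averaging (1) over $u$ gives $\mathbb E\,\widehat B_c(u)\le1/4$ for some fixed $c$. Averaging (2) gives $\mathbb E\,B_c(u)\ge0.48$. Their difference is a signed sum of five policy-evaluation errors. Thus $\delta\ge0.23/5>1/22$. ∎
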